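# Optimal Mirror Maps for Flow Matching with Heavy-Tailed Priors: A Dichotomy for Convex Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how regular the velocity field of mirror flow matching with a Student-$t$ prior can be made by choosing the mirror map. The guarantees of Guan, Balasubramanian and Ma (2025) rest on a Lipschitz constant that blows up as the stopping time $T$ tends to one. We prove that some mirror map removes this blow-up for all log-Lipschitz targets if and only if the domain is strongly convex. In that case the Euler sampler converges at first order without early stopping. On every other domain, every mirror map has worst-case Lipschitz constant at least $1/(1-T)$. On polytopes the optimal blow-up over all mirror maps is $\log(1/(1-T))/(1-T)$, and the entropic barrier attains it. For the regularized barrier of Guan et al., we find the exact admissible range of its exponent and the exact blow-up rate. The obstruction disappears on every convex body if the mirror map is replaced by an explicit radial map, or the prior by a Gaussian.

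## 1 Introduction

Flow matching (Lipman et al., 2023; Liu et al., 2023b; Albergo and Vanden-Eijnden, 2023) generates samples by solving an ODE. Given independent draws $Z_0$ from a prior and $Z_1$ from a target, one sets $Z_t=(1-t)Z_0+tZ_1$ and learns
$$v(z,t)=\mathbb E[Z_1-Z_0\mid Z_t=z].$$
Standard Wasserstein error bounds for this method depend on the Lipschitz constant of $v$ in $z$ (Benton et al., 2024).

**Constrained Flow Matching.** When the data lie in a convex set $\mathcal K$, one can send them to $\mathbb R^d$ by a mirror map $\nabla\Psi$, generate there, and map back (Liu et al., 2023a). Guan et al. (2025) combine a regularized barrier $\Psi$ with a Student-$t$ prior with $\nu$ degrees of freedom. For Euler step $h$, velocity error $\varepsilon$ and stopping time $T<1$, they bound the $W_2$ error by
$$\frac{e^{6L}}{L}\sqrt{h^2D_3+\varepsilon^2}+(1-T)\sqrt{2\,\mathbb E|Z_0|^2+2\,\mathbb E|Z_1|^2}.\tag{1}$$
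Here $D_3$ is a discretization constant and $L$ is a Lipschitz constant of $v$ on $[0,T]$. Their estimates give $L=O((1-T)^{-2-(d+\nu)/2})$. They advocate designing the mirror map and the prior together. We determine what the best mirror map can achieve for their prior.

### 1.1 Challenges and Solutions

**Methodological Challenges.** A natural remedy for the blow-up is to give the transformed target the same tails as the prior. This is not enough. Far from the origin, the posterior of $Z_1$ splits between the bulk of the data and a distant cluster, so small changes in the weights move its mean a long way. To be safe for all targets, the inverse mirror map should have derivative $O(1/|z|)$. We construct such a map on every strongly convex domain from a Monge–Ampère equation.

**Theoretical Challenges.** A lower bound over all mirror maps must allow arbitrary anisotropic tails. We examine each distant point at the time when the two parts of its posterior have comparable weight. At that time the velocity fields of $d+1$ targets determine a local average of the inverse mirror map. A Lipschitz bound on the velocities then becomes a curvature bound on $\partial\mathcal K$.

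**Contributions.** Theorem 8 characterizes the domains on which the blow-up can be removed. Theorem 10 finds the optimal blow-up on polytopes and other flat domains. Theorem 11 settles the regularized barrier on polytopes, and Proposition 12 gives two ways around the obstruction. All our lower bounds concern the Lipschitz constant, and hence guarantees of the form (1). They are not lower bounds on the sampling error itself.

## 2 Ingredients for the Analysis

Throughout, $d\ge2$, $\nu>2$, $n=d+\nu$, and $\mathcal K\subset\mathbb R^d$ is bounded, open and convex, with volume $|\mathcal K|$. We write
$$\langle z\rangle=\sqrt{\nu+|z|^2},\qquad \delta_w^2u(z)=u(z+w)+u(z-w)-2u(z).$$
The prior has density $q\propto\langle z\rangle^{-n}$. Constants $c,C>0$ may depend on $d,\nu,\mathcal K$, the mirror map and the target, but not on time or position.

### 2.1 Ingredient 1: The Mirror Map

A *mirror map* is the gradient of a function $\Psi\in C^2(\mathcal K)$ with $\nabla^2\Psi\succ0$ and $\nabla\Psi(\mathcal K)=\mathbb R^d$. Its inverse is $\nabla u$, where $u=\Psi^*$. We call it *admissible* if $\nabla u$ is Lipschitz, so that Wasserstein bounds transfer back to $\mathcal K$. Our constructions are admissible, and our lower bounds do not assume admissibility.

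A target density $f$ on $\mathcal K$ has dual density $p=(f\circ\nabla u)\det\nabla^2u$. We write $\mu$ for the dual law, so $Z_1\sim\mu$. Let $h_{\mathcal K}(z)=\sup_{x\in\mathcal K}x\cdot z$. Since $\Psi$ is bounded below and $u$ is convex,
$$u(Rz)/R\to h_{\mathcal K}(z)\quad\text{locally uniformly as }R\to\infty.\tag{2}$$
Put $m_{\mathcal K}(\tau)=\sup\{\delta^2_\xi h_{\mathcal K}(\theta):|\theta|=1,\ |\xi|\le\tau\}$.

**Definition 1.** The set $\mathcal K$ is *strongly convex* with radius $r$ if for each unit vector $\theta$ there is $x_\theta\in\overline{\mathcal K}$ with $\mathcal K\subset\overline B(x_\theta-r\theta,r)$. It is *flat* if $\limsup_{\tau\to0}m_{\mathcal K}(\tau)/\tau^{2-\epsilon}>0$ for some $\epsilon>0$.

The following criterion is classical.

**Lemma 2.** *If $\mathcal K$ is strongly convex with radius $r$, then $m_{\mathcal K}(\tau)\le r\tau^2$ and $h_{\mathcal K}$ is differentiable away from $0$. Conversely, if $m_{\mathcal K}(\tau)\le C\tau^2$ for all $\tau$, then $\mathcal K$ is strongly convex.*

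**Example 3.** Ellipsoids and their finite intersections are strongly convex, so corners are allowed. If $\partial\mathcal K$ contains a segment $[a,b]$ with outer normal $\theta$, then $\delta_\xi^2h_{\mathcal K}(\theta)\ge(a-b)\cdot\xi$. Hence every polytope is flat. So is the $\ell_p$ ball for $p>2$, where $m_{\mathcal K}(\tau)\ge c\tau^{p/(p-1)}$ for small $\tau$.

We use the following regularity theorem (Caffarelli, 1992; Cordero-Erausquin and Figalli, 2019). The Brenier map from a smooth positive density on $\mathbb R^d$ to the uniform law on $\mathcal K$ is a smooth diffeomorphism onto $\mathcal K$. Its inverse is therefore a mirror map.

**Proposition 4.** *Let $\mathcal K$ be strongly convex with radius $r$, and let $\nabla u$ be the Brenier map from $q$ to the uniform law on $\mathcal K$. Then*
$$\nabla^2u(z)\preceq\frac{M_0}{\langle z\rangle}I,\qquad M_0=\max\Big\{2r,\ \frac nd\sqrt\nu\,\big(|\mathcal K|q(0)\big)^{1/d}\Big\}.$$

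The proof follows the second-difference method of Caffarelli (2000), with increments proportional to $\langle z\rangle$. It uses the concavity of $\det^{1/d}$, as do the Lipschitz bounds for polynomially decaying densities of Carlier et al. (2024) and Ammari and Figalli (2026). What is needed here beyond a Lipschitz bound is the decay in $z$.

### 2.2 Ingredient 2: The Prior Distribution

For every dual law, $v$ is smooth on $\mathbb R^d\times(0,1)$. Put $L(t)=\sup_z\|\nabla_zv(z,t)\|$. We first give a sufficient and a necessary condition for $L$ to be bounded.

**Proposition 5.** *Suppose that $cq\le p\le Cq$, and that $\log p$ is locally Lipschitz with $|\nabla\log p|\le C/\langle z\rangle$. Then, on $\mathbb R^d\times(0,1)$,*
$$\|\nabla_zv\|\le C,\qquad |v|+|\partial_tv|\le C\langle z\rangle.\tag{3}$$

**Lemma 6.** *If $\sup_{0<t\le T}L(t)<\infty$ for some $T\in(0,1)$, then*
$$\mu(B(y,1))\le C\langle y\rangle^{-n}\quad\text{for all }y.\tag{4}$$

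To describe $v$ far from the origin, set $y=z/t$ and $\sigma=\sqrt\nu(1-t)/t$. Then $Z_t/t$ has density $P_\sigma=k_\sigma*\mu$, where
$$k_\sigma(w)=c\,\sigma^\nu(\sigma^2+|w|^2)^{-n/2}$$
is the kernel of Xu et al. (2023). With $D_\sigma(y)=\mathbb E[y-Z_1\mid Z_t=ty]$, we have
$$v(ty,t)=y-\frac{D_\sigma(y)}{1-t},\qquad \nabla D_\sigma=(1-t)(I-t\nabla_zv).\tag{5}$$
Define the unnormalized posterior weight, its total mass, and its mass near $y$ by
$$\omega=\frac{|y|^n}{(\sigma^2+|y-z|^2)^{n/2}},\qquad \Omega_\sigma(y)=\int\omega\,\mu(dz),\qquad N_\sigma(y)=\int_{|z-y|\le|y|/2}\omega\,\mu(dz).$$

**Lemma 7.** *Assume (4) and fix $\bar\sigma>0$. Uniformly over $\sigma\le\bar\sigma$ and large $R=|y|$,*
$$\Omega_\sigma=1+N_\sigma+O(1/R),\qquad D_\sigma(y)=\frac{y}{1+N_\sigma(y)}+O(1),\tag{6}$$
$$N_\sigma\le C(1+\sigma^{-n}),\qquad\int_{|z-y|\le R/2}|y-z|\,\omega\,\mu(dz)\le N_\sigma+C.\tag{7}$$
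*If $\lambda\ge1+\operatorname{Lip}(D_\sigma)$ and $y',y''\in B(y,R/2)$, then*
$$\Big|\frac1{\Omega_\sigma(y')}-\frac1{\Omega_\sigma(y'')}\Big|\le C\,\frac{\lambda|y'-y''|+1}{R}.\tag{8}$$

Thus the posterior treats $y$ as an outlier with probability about $1/(1+N_\sigma)$. This is the outlier rejection studied by Dawid (1973) and O'Hagan (1979). The proofs for this section are in Appendix A.

## 3 Theoretical Results

Write $L_T(\Psi,f)=\sup_{0<t\le T}L(t)$ for the mirror potential $\Psi$ and the target $f$. The upper bounds use the following class.

**Assumption 1** (Regular Target). The function $\log f$ is Lipschitz on $\mathcal K$.

The lower bounds need only $d+1$ targets, chosen independently of the mirror map.

**Assumption 2** (Test Targets). The density $f_0$ is continuous, and $f_0\ge c\operatorname{dist}(\cdot,\partial\mathcal K)^\gamma$ for some $\gamma\ge0$. With the origin placed at the mean of $f_0$, set
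$$f_j(x)=\Big(1+\frac{x_j}{2\operatorname{diam}\mathcal K}\Big)f_0(x)\quad(1\le j\le d),\qquad \overline L_T(\Psi)=\max_{0\le j\le d}L_T(\Psi,f_j).$$

If $f_0$ is uniform, all test targets are regular. Allowing $\gamma>0$ covers densities that vanish at the boundary, as required in Theorem 9 of Guan et al. (2025).

### 3.1 Guarantees without Early Stopping

**Theorem 8** (Dichotomy).

1. *If $\mathcal K$ is strongly convex, there is an admissible mirror map for which (3) holds for every regular target. In particular, $\sup_{T<1}L_T(\Psi,f)<\infty$.*
2. *If $\mathcal K$ is not strongly convex, then under Assumption 2 every mirror map satisfies*
$$\overline L_T(\Psi)\ge\frac1{1-T}\quad\text{for all }T\in(0,1),\qquad\limsup_{T\to1}\,(1-T)\overline L_T(\Psi)=\infty.$$

The proof is in Appendix B.1. There is no intermediate regime: if some mirror map achieves $O(1/(1-T))$, then some mirror map achieves $O(1)$.

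The first inequality in part 2 also applies to mirror maps tuned to $T$. It shows that, for one of the test targets, the bound (1) is at least $c/\log(1/\varepsilon)$ for small $\varepsilon$, however $\Psi$, $T$ and $h$ are chosen. On strongly convex domains we obtain a linear rate instead.

**Corollary 9.** *In the setting of Theorem 8(1), let $1/h$ be an integer, $\bar z_0\sim q$, and $\bar z_{k+1}=\bar z_k+h\hat v(\bar z_k,kh)$. Suppose that $\mathbb E|(\hat v-v)(\bar z_k,kh)|^2\le\varepsilon^2$ for $0\le k<1/h$. Then*
$$W_2\big(\operatorname{Law}(\nabla u(\bar z_{1/h})),\,f\big)\le C(h+\varepsilon).$$

The error is measured along the iterates, as in the proof of Guan et al. (2025). Stéphanovitch (2026) obtains first-order Wasserstein rates, up to logarithms, for Gaussian priors and weakly log-concave targets. Zhou et al. (2026) treat Student-$t$ priors and very general targets in total variation, using the exact velocity and early stopping. Both track the dependence on $d$, which we do not.

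### 3.2 The Optimal Blow-up on Flat Domains

We write a polytope as $\mathcal K=\{x:s_i(x)>0,\ i\le m\}$, where $s_i(x)=b_i-a_i\cdot x$, with one inequality per facet.

**Theorem 10** (Optimal Rate).

1. *Every $\mathcal K$ has an admissible mirror map such that, for every regular target,*
$$L_T(\Psi,f)\le\frac{C}{1-T}\log\frac2{1-T}.$$
*On a polytope one may take the entropic barrier $\Psi=\sum_is_i\log s_i+\frac12|x|^2$.*
2. *If $\mathcal K$ is flat, then under Assumption 2 every mirror map satisfies*
$$\limsup_{T\to1}\frac{(1-T)\,\overline L_T(\Psi)}{\log(1/(1-T))}>0.$$

The proof is in Appendix B.2. The logarithm comes from a trade-off. Slowly decaying dual tails let the posterior split very far from the origin, where the flat part of $\partial\mathcal K$ produces a large shear. Rapidly decaying tails make the split abrupt in the radial direction. Entropic mirror maps were used on the simplex by Liu et al. (2023a).

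### 3.3 Exact Behavior of the Regularized Barrier

**Theorem 11.** *Let $\mathcal K$ be a polytope, $\kappa\in(0,1)$, and*
$$\Psi_\kappa=-\frac1{1-\kappa}\sum_is_i^{1-\kappa}+\frac12|x|^2.$$
*Let $f=\tilde f\prod_is_i^\gamma$ be a density, where $\gamma\ge0$ and $\log\tilde f$ is Lipschitz. Put $\alpha=1+(1+\gamma)/\kappa$.*

1. *If $\kappa>\frac{1+\gamma}{d+\nu}$, then $L_T(\Psi_\kappa,f)=\infty$ for every $T\in(0,1)$.*
2. *If $\kappa\le\frac{1+\gamma}{d+\nu}$, then $L_T(\Psi_\kappa,f)\asymp(1-T)^{-1-\nu/(\alpha-d-\nu)}$ as $T\to1$.*

The proof is in Appendix B.3. Guan et al. (2025) assume $\kappa\le\gamma/(2d+\nu+2)$. For Lipschitz continuity, their scaling $\kappa=O(1/d)$ is therefore necessary, while vanishing of the density at the boundary is not. Their polytope experiment uses $d=\nu=10$ and $\kappa=0.3$. For a regular target, the threshold at these values is $0.05$.

Together with Lemma 14 below, the theorem also shows that the optimal exponent in their tail condition for spatial Lipschitz continuity is $d+\nu+1$, rather than $2d+\nu+2$. Hammani and Boyer (2026, Proposition 6) found the analogous threshold for stable noise, with a one-dimensional counterexample. In Theorem 11 the failure occurs already for the uniform law on any polytope.

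### 3.4 Guarantees on Every Convex Domain

The obstruction needs both the gradient structure of the map and the heavy-tailed prior.

**Proposition 12.** *Let $0\in\mathcal K$ and let $f$ be regular.*

1. *Let $g(z)=\inf\{s>0:z\in s\mathcal K\}$. If $\nabla u$ is replaced by the Lipschitz homeomorphism*
$$\mathcal R:\mathbb R^d\to\mathcal K,\qquad\mathcal R(z)=z\,(1+g(z)^\nu)^{-1/\nu},$$
*then (3) and Corollary 9 hold.*
2. *If the prior is standard Gaussian, some admissible mirror map, independent of $f$, gives $\sup_{t<1}L(t)<\infty$.*

Part 1 uses a variant of the gauge maps of Li et al. (2025). By Theorem 8, no mirror map has this property unless $\mathcal K$ is strongly convex. Part 2 is included for contrast and is essentially known. It combines a bound of Kolesnikov (2011) with the good behavior of log-Lipschitz perturbations of a Gaussian (Fathi et al., 2024).

## 4 Conclusion

With a Student-$t$ prior, the curvature of the domain decides how regular mirror flow matching can be. Strongly convex domains admit a uniformly Lipschitz velocity. On polytopes the entropic barrier has the optimal blow-up, and every fixed regularized barrier is polynomially worse or not Lipschitz at all.

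We leave open the dependence of the constants on $d$, and the optimal rate for domains that are neither strongly convex nor flat. We also do not know whether Theorem 8 has an analogue for the one-sided Lipschitz constant.

## A Proofs for Section 2

**Proof of Lemma 2.** Strong convexity gives $h_{\mathcal K}(z)\le(x_\theta-r\theta)\cdot z+r|z|$, with equality at $z=\theta$. A convex function touched from above by a smooth function is differentiable at the contact point. Moreover,
$$\delta_\xi^2h_{\mathcal K}(\theta)\le r(|\theta+\xi|+|\theta-\xi|-2)\le r|\xi|^2.$$

Conversely, choose $x\in\overline{\mathcal K}$ with $x\cdot\theta=h_{\mathcal K}(\theta)$. Since $h_{\mathcal K}(\theta-\xi)\ge x\cdot(\theta-\xi)$, we get $h_{\mathcal K}(\theta+\xi)\le x\cdot(\theta+\xi)+C|\xi|^2$. For a unit vector $\theta'=\theta+\xi$ this reads $h_{\mathcal K}(\theta')\le(x-2C\theta)\cdot\theta'+2C$. Hence $\mathcal K\subset\overline B(x-2C\theta,2C)$. ∎

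**Proof of Proposition 4.** We have $\det\nabla^2u=|\mathcal K|q$. Fix $M>M_0$ and $\eta>0$, and put
$$\Phi(z,w)=\delta_w^2u(z)-M|w|^2/\langle z\rangle-\eta|w|.$$
It suffices to prove $\Phi\le0$, since we may then let $\eta\to0$, $w\to0$ and $M\to M_0$ in turn.

*Step 1: the set $\{\Phi>0\}$ is bounded.* By convexity,
$$\delta_w^2u(z)\le w\cdot\big(\nabla u(z+w)-\nabla u(z-w)\big)\le2r|w|.\tag{9}$$
So $\Phi>0$ forces $0<|w|<\langle z\rangle$. Suppose that $\Phi(z_k,w_k)>0$ with $|z_k|\to\infty$. Along a subsequence, $z_k/\langle z_k\rangle\to\theta$ with $|\theta|=1$, and $w_k/\langle z_k\rangle\to\xi$.

If $\xi\ne0$, then (2) and Lemma 2 give $\limsup\Phi(z_k,w_k)/\langle z_k\rangle\le(r-M)|\xi|^2<0$. If $\xi=0$, then by (2) every limit point of $\nabla u(z_k\pm w_k)$ is a subgradient of $h_{\mathcal K}$ at $\theta$. That subgradient is unique, so (9) gives $\delta_{w_k}^2u(z_k)=o(|w_k|)$. Both cases contradict $\Phi(z_k,w_k)>0$.

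*Step 2: there is no positive maximum.* If $\Phi$ is positive somewhere, it attains its maximum at some $(z_0,w_0)$. Write $w_0=\tau\langle z_0\rangle e$ with $|e|=1$ and $0<\tau<1$, and put $z_\pm=z_0\pm w_0$. Stationarity in $w$ gives
$$e\cdot\big(\nabla u(z_+)-\nabla u(z_-)\big)=2M\tau+\eta.$$
The function
$$z\mapsto u(z+\tau\langle z\rangle e)+u(z-\tau\langle z\rangle e)-2u(z)-(M\tau^2+\eta\tau)\langle z\rangle$$
is maximal at $z_0$. Let $A_\pm=I\pm\tau ez_0^\top/\langle z_0\rangle$, and let $H_0\succ0$ be the Hessian of $\langle\cdot\rangle$ at $z_0$. In the Hessian of the displayed function, the coefficient of $H_0$ is $\tau(2M\tau+\eta)-(M\tau^2+\eta\tau)=M\tau^2$. Therefore
$$\sum_\pm A_\pm^\top\nabla^2u(z_\pm)A_\pm+M\tau^2H_0\preceq2\nabla^2u(z_0).$$

Let $a=e\cdot z_0/\langle z_0\rangle\in(-1,1)$. Then $\det A_\pm=1\pm\tau a$ and $\langle z_\pm\rangle^2=\langle z_0\rangle^2(1\pm2\tau a+\tau^2)$. Minkowski's determinant inequality yields
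$$\sum_\pm\Big[\frac{(1\pm\tau a)^2}{(1\pm2\tau a+\tau^2)^{n/2}}\Big]^{1/d}+M\tau^2\Big[\frac{\det H_0}{|\mathcal K|q(z_0)}\Big]^{1/d}\le2.\tag{10}$$

Since $\tau<1$, we have $(1+\tau^2)^2-4\tau^2a^2\le(1+\tau^2)^2(1-\tau^2a^2)$. As $n\ge4$, the product of the two brackets in the sum is at least $(1+\tau^2)^{-n}$. By the arithmetic–geometric mean inequality, the sum is at least
$$2(1+\tau^2)^{-n/(2d)}\ge2-n\tau^2/d.$$
Finally, $\det H_0=\nu\langle z_0\rangle^{-d-2}$. The last bracket in (10) is thus proportional to $\langle z_0\rangle^{\nu-2}$, and is at least its value $\nu^{-d/2}/(|\mathcal K|q(0))$ at the origin. So the last term exceeds $n\tau^2/d$, which contradicts (10). ∎

**Proof of Proposition 5.** For a function $F(Z_0,Z_1)$, let $J[F](\cdot,t)$ be the density of the measure $A\mapsto\mathbb E[F\mathbf 1_{Z_t\in A}]$. Put $\Delta=Z_1-Z_0$ and $Q=\langle Z_0\rangle+\langle Z_1\rangle$, so that $v=J[\Delta]/J[1]$. We claim that
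$$J[1]\ge c\langle z\rangle^{-n},\qquad J[Q^2]\le C\langle z\rangle^{2-n}.\tag{11}$$
Since $p\asymp q$, we may assume $t\le1/2$ by symmetry. The first bound follows by restricting to $|Z_1|\le1$.

For the second, $Q\le C\langle Z_0\rangle\langle Z_1\rangle$ gives $J[Q^2]\le C\beta_{1-t}*\beta_t$, where $\beta_s(x)=s^{-d}\langle x/s\rangle^{2-n}$. As $\nu>2$, the functions $\beta_s$ have a common finite mass and satisfy $\beta_s(x)\le|x|^{2-n}$. Also $\beta_{1-t}\le C$. One of the two arguments in the convolution has norm at least $|z|/2$, and (11) follows.

Fix a unit vector $e$. On $\mathbb R^{2d}$ define
$$S=(1-t)\langle z_0\rangle+t\langle z_1\rangle,\qquad V=\big(\langle z_0\rangle e,\langle z_1\rangle e\big)/S,\qquad\Gamma=\operatorname{div}V+V\cdot\nabla\log(q\otimes p).$$
The derivative of $z_t=(1-t)z_0+tz_1$ along $V$ is $e$. Convexity gives $S\ge\langle z_t\rangle$, and the hypothesis gives $|\Gamma|\le C/S$.

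Let $F$ be a product of $k\in\{0,1,2\}$ coordinates of $\Delta$. Integrating by parts against a test function of $z_t$ gives
$$\partial_eJ[F]=J[V\cdot\nabla F+F\Gamma].$$
There is no boundary term, because $V$ is bounded for fixed $t$ and $\mathbb EQ^2<\infty$. The argument on the right is at most $CQ^k/S$ in absolute value. By (11) and Cauchy–Schwarz,
$$|J[F]|\le C\langle z\rangle^kJ[1],\qquad|\nabla J[F]|\le C\langle z\rangle^{k-1}J[1].$$
For $k\le1$ we also have $\partial_tJ[F]=-\operatorname{div}J[F\Delta]$. The quotient rule now gives (3). ∎

**Proof of Lemma 6.** Let $L$ be the supremum and let $p_s$ be the density of $Z_s$. Since $q$ is Lipschitz and vanishes at infinity, $p_s\to q$ uniformly as $s\to0$. Let $x_s(z)$ solve $\dot x_s=v(x_s,s)$ with $x_T=z$. Grönwall's inequality and the continuity equation give
$$|x_s(z)-x_s(0)|\ge e^{-L}|z|,\qquad e^{-dL}\le p_T(z)/p_s(x_s(z))\le e^{dL}.$$
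Taking $z=0$ shows that $x_s(0)$ stays bounded as $s\to0$. Hence $|x_s(z)|\ge e^{-L}|z|-C$, and letting $s\to0$ gives $p_T(z)\le C\langle z\rangle^{-n}$. Finally, $p_T(Ty)\ge c\,\mu(B(y,1))$. ∎

**Proof of Lemma 7.** By (4), $\mu$ has a finite first moment. On the set $|z-y|>R/2$, the number $(\sigma^2+|y-z|^2)^{1/2}$ exceeds $R/2$ and is within $\bar\sigma+|z|$ of $R$. There $\omega\le2^n$ and $|\omega-1|\le C\langle z\rangle/R$. The complementary set has mass $O(1/R)$. Hence
$$\int_{|z-y|>R/2}\omega\,d\mu=1+O(1/R),\qquad\int_{|z-y|>R/2}(y-z)\,\omega\,d\mu=y+O(1).$$

Covering by unit balls gives
$$\mu(B(y,r))\le Cr^dR^{-n}\qquad(1\le r\le R/2).\tag{12}$$
Summing over dyadic shells, we get
$$\int_{1<|z-y|\le R/2}|y-z|\,\omega\,d\mu\le C\sum_{k\ge0}2^{k(1-\nu)}\le C.$$
Together with (4), this proves (7). It follows that $\Omega_\sigma D_\sigma=y+O(1+N_\sigma)$, which gives (6).

On $B(y,R/2)$, (6) shows that $1/\Omega_\sigma(y')$ is within $O(1/R)$ of $|D_\sigma(y')|/|y'|$. The latter function is $C\lambda/R$-Lipschitz there, which proves (8). ∎

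## B Proofs for Section 3

We begin with three lemmas. Under Assumption 2, a superscript $j$ refers to the dual law $\mu^j$ of $f_j$. Put
$$\lambda(\sigma)=1+\max_j\operatorname{Lip}(D^j_\sigma).$$
By (5), $\lambda(\sigma)\le2+(1-t)\overline L_t$. Since $\frac12\mu^0\le\mu^j\le\frac32\mu^0$, condition (4) for $\mu^0$ implies it for every $\mu^j$.

**Lemma 13.** *Suppose that $\mu^0$ satisfies (4), and fix $\bar\sigma>0$ and $a\in(0,1)$. If $\sigma\le\bar\sigma$, $R=|y|$ is large, and $a\le N_\sigma^0(y)\le1/a$, then*
$$\delta_w^2u(y)\le C\big(\lambda(\sigma)|w|^2/R+1\big)\quad\text{for all }w.$$
*The constant and the threshold for $R$ do not depend on $\sigma$.*

**Proof.** Write $\lambda=\lambda(\sigma)$ and drop the subscript $\sigma$. By (6) and (8), there is a small $c>0$ such that $a/2\le N^0\le2/a$ on $\mathcal B=B(y,cR/\lambda)$. All the $N^j$ are then bounded on $\mathcal B$. Applying (6) and (8) again gives
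$$|N^j(y')-N^j(y'')|\le C(\lambda|y'-y''|+1)/R\qquad(y',y''\in\mathcal B).\tag{13}$$

Let $G(y')$ be the mean of $\nabla u(z)$ under the probability measure $\omega\,\mu^0(dz)/N^0(y')$ on $\{|z-y'|\le|y'|/2\}$, with $\omega$ evaluated at $y'$. By the definition of $f_j$,
$$G_j=2\operatorname{diam}(\mathcal K)\,(N^j/N^0-1).$$
So $G$ also satisfies (13).

Since $u$ is convex and $\nabla u$ is bounded,
$$u(y)\ge u(z)+\nabla u(z)\cdot(y-z)\ge u(y')+\nabla u(z)\cdot(y-y')-C|z-y'|.$$
Averaging over $z$ and using (7) gives $u(y)\ge u(y')+G(y')\cdot(y-y')-C$. For $|w|<cR/\lambda$, add these inequalities at $y'=y\pm w$:
$$\delta_w^2u(y)\le w\cdot\big(G(y+w)-G(y-w)\big)+C\le C\lambda|w|^2/R+C.$$
For larger $w$, use $\delta_w^2u(y)\le C|w|\le C\lambda|w|^2/R$. ∎

For the upper bounds, put $\mathcal M_k(\sigma)=\sup_z\mathbb E[\langle Z_1\rangle^k\mid Z_t=z]$.

**Lemma 14.** *Let $k\in\{1,2\}$ and $\mathbb E|Z_1|^k<\infty$.*

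1. *We have $L(t)\le C\mathcal M_1/(1-t)^2$. If $\log p$ is locally Lipschitz with $|\nabla\log p|\le C\langle z\rangle^{k-1}$, then also $L(t)\le C\mathcal M_k/(t(1-t))$.*
2. *If $p\le C\langle z\rangle^{-\alpha}$ with $\alpha\ge n+1$, then $\mathcal M_1\le C(1+\sigma^{-\nu/(\alpha-n)})$.*
3. *If $\mathbb Ee^{c|Z_1|^k}<\infty$, then $\mathcal M_k\le C\log(2+1/\sigma)$.*

**Proof.** Differentiating the likelihood, as in Guan et al. (2025), gives
$$\nabla_zv=-\frac{I}{1-t}+\frac{\operatorname{Cov}(Z_1,\nabla\log q(Z_0)\mid Z_t=z)}{(1-t)^2},$$
and $\nabla\log q$ is bounded. Differentiating $p$ instead in $D_\sigma(y)=\int wk_\sigma(w)p(y-w)\,dw/P_\sigma(y)$ gives
$$\nabla D_\sigma=-\operatorname{Cov}(Z_1,\nabla\log p(Z_1)\mid Z_t=ty).$$
With (5), this proves part 1.

Let $\rho=\sigma+\langle y\rangle$ and $\mathcal E=\{z:\sigma+|y-z|<\rho/2\}$. The mass of a fixed ball gives $P_\sigma(y)\ge c\sigma^\nu\rho^{-n}$. Outside $\mathcal E$, the posterior density $k_\sigma(y-z)/P_\sigma(y)$ relative to $\mu$ is therefore at most $C$. On $\mathcal E$ we have $\rho/2\le\langle z\rangle\le2\rho$.

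In part 2, the posterior mass of $\mathcal E$ is at most $\sup_{\mathcal E}p/P_\sigma(y)\le C\sigma^{-\nu}\rho^{n-\alpha}$. The posterior mean of $\langle Z_1\rangle$ is thus at most
$$C+C\min\{\rho,\ \sigma^{-\nu}\rho^{1+n-\alpha}\}\le C+C\sigma^{-\nu/(\alpha-n)}.$$

In part 3, use that the posterior density relative to $\mu$ is everywhere at most $C(1+\langle z\rangle/\sigma)^n$. Splitting at $\langle z\rangle^k=b$ gives $\mathcal M_k\le b+C(1+\sigma^{-n})e^{-cb}$. Take $b$ to be a large multiple of $\log(2+1/\sigma)$. ∎

**Lemma 15.** *On a polytope, the entropic barrier and each $\Psi_\kappa$ define admissible mirror maps. For the targets of Theorem 11, $\log p$ is Lipschitz on $\mathbb R^d$ under either map.*

**Proof.** In both cases $\Psi=\sum_i\chi(s_i)+|x|^2/2$ with $\chi''(s)=cs^{-1-\kappa}$, where $\kappa=0$ for the entropic barrier. Its Hessian is
$$H=I+\sum_i\chi''(s_i)a_ia_i^\top\succeq I.$$
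Since $\chi'(0+)=-\infty$, for fixed $x_*\in\mathcal K$ we have $\nabla\Psi(x)\cdot(x-x_*)\to\infty$ as $x\to\partial\mathcal K$. So $\nabla\Psi$ is onto, and $\nabla u$ is $1$-Lipschitz.

Stewart (1989) proved that, for a fixed matrix $B$ of full column rank, $(B^\top\Lambda B)^{-1}B^\top\Lambda$ is bounded uniformly over positive diagonal $\Lambda$. Let the rows of $B$ be the $a_i$ and the coordinate vectors. This gives $\chi''(s_i)|H^{-1}a_i|\le C$, and hence
$$|\nabla_z\log s_i|=|H^{-1}a_i|/s_i\le C.$$
Changing every $\log s_i$ by at most $\epsilon$ changes $\log\det H$ by at most $d(1+\kappa)\epsilon$. Therefore $\log p=\log\tilde f+\gamma\sum_i\log s_i-\log\det H$ is Lipschitz in $z$. ∎

### B.1 Proofs of Theorem 8 and Corollary 9

**Part 1.** Take $u$ from Proposition 4. Then $p=|\mathcal K|(f\circ\nabla u)q\asymp q$, and
$$|\nabla\log p|\le C\|\nabla^2u\|+|\nabla\log q|\le C/\langle z\rangle.$$
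Proposition 5 applies.

**Part 2.** We use the following observation twice. If
$$\delta_w^2u(y)\le C(|w|^2/|y|+1)\quad\text{for all large }|y|\text{ and all }w,\tag{14}$$
then $\mathcal K$ is strongly convex. To see this, put $y=R\theta$ and $w=R\xi$, divide by $R$, and apply (2) and Lemma 2.

Fix $T$, with corresponding scale $\sigma$. We may assume $\overline L_T<\infty$, so (4) holds and $N^0_\sigma$ is bounded at infinity by (7). If $\liminf_{|y|\to\infty}N_\sigma^0(y)>0$, Lemma 13 would give (14). Hence $N_\sigma^0(y_k)\to0$ along some sequence with $|y_k|\to\infty$. By (5) and (6),
$$v^0(Ty_k,T)=-\frac{Ty_k}{1-T}+o(|y_k|).$$
This proves $\overline L_T\ge1/(1-T)$.

For the second claim we may again assume (4). The function $\Omega^0_1$ is bounded at infinity. Fix $\Omega_*\ge4$ strictly above that bound. For each $y\ne0$, $\Omega_\sigma^0(y)$ has negative derivative in $\sigma$. It tends to infinity as $\sigma\to0$, because the dual density is continuous and positive. For large $|y|$ there is therefore a unique *crossover scale* $\sigma(y)\in(0,1)$ with
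$$\Omega^0_{\sigma(y)}(y)=\Omega_*.$$
It is smooth in $y$ by the implicit function theorem. By (6), $2\le N^0_{\sigma(y)}(y)\le\Omega_*$, so Lemma 13 gives
$$\delta_w^2u(y)\le C\big(\lambda(\sigma(y))\,|w|^2/|y|+1\big).\tag{15}$$
If $\limsup_{T\to1}(1-T)\overline L_T<\infty$, then $\lambda$ is bounded on $(0,1]$. Then (15) becomes (14), a contradiction. ∎

**Proof of Corollary 9.** By (3), $v$ extends continuously to $t\in[0,1]$. The solution of $\dot Y_t=v(Y_t,t)$ with $Y_0=\bar z_0$ has the same marginals as $Z_t$, and $|\ddot Y_t|\le C\langle Y_t\rangle$. Hence $e_k=\|Y_{kh}-\bar z_k\|_{L^2}$ satisfies
$$e_{k+1}\le(1+Ch)e_k+Ch^2+h\varepsilon.$$
So $e_{1/h}\le C(h+\varepsilon)$. Apply the Lipschitz map $\nabla u$. ∎

### B.2 Proof of Theorem 10

**Part 1.** Let $\nabla u$ be the Brenier map from the standard Gaussian density $\phi$ to the uniform law on $\mathcal K$. By Kolesnikov (2011, Theorem 4.2), $\|\nabla^2u\|\le C\sqrt d\operatorname{diam}\mathcal K$. Then $p=|\mathcal K|(f\circ\nabla u)\phi$ satisfies the hypotheses of Lemma 14(1) and (3) with $k=2$.

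For the entropic barrier, put $s_*=\min_is_i$. We have $|\nabla\Psi|\le C(1+|\log s_*|)$, and the target gives mass at most $C\epsilon$ to $\{s_*<\epsilon\}$. So $\mu$ has an exponential moment. By Lemma 15, the same hypotheses hold with $k=1$.

In both cases, use the first bound of Lemma 14(1) for $t\le1/2$ and the second for $t>1/2$.

**Part 2.** Suppose that the limit superior is zero. Then (4) and (15) hold. Moreover, for every $\eta>0$ there is $C_\eta$ with
$$\lambda(s)\le\eta\big(\log(1/s)+C_\eta\big)\qquad(0<s\le1).\tag{16}$$
In particular, $\lambda(s)\le Cs^{-1/2}$. We drop the superscript $0$, take $R=|y|$ large, and write $\sigma=\sigma(y)$.

*Step 1: a fixed share of the posterior lies within $O(\sigma)$ of $y$.* For $s\in[\sigma,1]$ we have $\Omega_s(y)\le\Omega_*$. By (8), there is a small $c_1>0$ such that $\Omega_s\le2\Omega_*$ on $B(y,c_1R\sqrt s)$. For $y'$ in this ball, the definition of $\Omega_s$ gives $\mu(B(y',s))\le Cs^nR^{-n}$. By covering,
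$$\mu(B(y,r))\le Cr^ds^\nu R^{-n}\qquad(s\le r\le c_1R\sqrt s).$$
Given $r\in[\sigma,c_1R]$, the choice $s=\max\{\sigma,(r/(c_1R))^2\}$ is allowed. It yields
$$(R/r)^n\mu(B(y,r))\le C\big((\sigma/r)^\nu+(r/R^2)^\nu\big).$$
By (12), this also holds for $c_1R\le r\le R/2$. Summing over dyadic shells, we get
$$\int_{A\sigma<|z-y|\le R/2}\omega\,d\mu\le C(A^{-\nu}+R^{-\nu})\le1$$
for a fixed large $A$ and all large $R$. Since $N_\sigma(y)\ge2$, the set $\{|z-y|\le A\sigma\}$ carries weight at least $1$. Therefore
$$-\sigma\,\partial_\sigma\Omega_\sigma(y)=n\int\frac{\sigma^2}{\sigma^2+|y-z|^2}\,\omega\,d\mu\ge\frac n{1+A^2}.\tag{17}$$

*Step 2: the crossover scale varies slowly.* Write $U=y-Z_1$. The quotient rule gives
$$\nabla D_\sigma=I-n\,\mathbb E\Big[\frac{UU^\top}{\sigma^2+|U|^2}\,\Big|\,Z_t=ty\Big]-D_\sigma(\nabla\log P_\sigma)^\top.$$
Hence $|D_\sigma|\,|\nabla\log P_\sigma|\le\lambda(\sigma)+n$. At the crossover, (6) gives $|D_\sigma(y)|\ge cR$. As $\nabla\log\Omega_\sigma=\nabla\log P_\sigma+ny/R^2$, we obtain $|\nabla\Omega_\sigma(y)|\le C\lambda(\sigma)/R$.

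Put $\ell(y)=\log(1/\sigma(y))$. Implicit differentiation, (17) and (16) give
$$|\nabla\ell(y)|\le C_1\eta\,\big(\ell(y)+C_\eta\big)/|y|,$$
where $C_1$ does not depend on $\eta$. Integrating along rays gives $\ell(y)+C_\eta=O(|y|^{C_1\eta})$, uniformly in direction. Since $\eta$ is arbitrary, (16) yields
$$\lambda(\sigma(y))=O(|y|^\eta)\quad\text{for every }\eta>0.\tag{18}$$

*Step 3: a rate in (2).* By convexity, $\Psi(x)\le\Psi(0)+x\cdot\nabla\Psi(x)$. As $\mu$ has a first moment, $\int\Psi_+f_0<\infty$.

Let $x\in\overline{\mathcal K}$ and $s\in(0,1)$. For a fixed small $c$, the ball $B((1-s)x,2cs)$ lies in $\mathcal K$. On the concentric ball of radius $cs$ we have $f_0\ge c's^\gamma$. Jensen's inequality on that ball gives $\Psi((1-s)x)\le Cs^{-d-\gamma}$. Thus
$$(1-s)h_{\mathcal K}(z)-Cs^{-d-\gamma}\le u(z)\le h_{\mathcal K}(z)+C.$$
With $b=1/(d+\gamma+1)$ and $s=|z|^{-b}$, we get $|u(z)-h_{\mathcal K}(z)|\le C|z|^{1-b}$ for $|z|>1$.

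Combining this with (15) and (18), for $\tau\le1/2$ and large $R$,
$$m_{\mathcal K}(\tau)\le C'_\eta R^\eta\tau^2+CR^{-b}.$$
Take $R=\tau^{-2/b}$. Then $m_{\mathcal K}(\tau)=O(\tau^{2-2\eta/b})$ for every $\eta>0$, so $\mathcal K$ is not flat. ∎

### B.3 Proof of Theorem 11

The condition $\kappa\le(1+\gamma)/n$ is equivalent to $\alpha\ge n+1$.

*Step 1: the dual density.* Here $z=x+\sum_is_i^{-\kappa}a_i$. With $s_*=\min_is_i$ and $H=\nabla^2\Psi_\kappa$, we have
$$\langle z\rangle\le Cs_*^{-\kappa},\qquad\det H\ge cs_*^{-1-\kappa},\qquad f\le Cs_*^\gamma.$$
The target gives mass at most $C\epsilon^{1+\gamma}$ to $\{s_*<\epsilon\}$. Therefore
$$p(z)\le C\langle z\rangle^{-\alpha},\qquad\mu(|z|\ge R)\le CR^{1-\alpha}.\tag{19}$$

Now let $x$ approach a relative interior point of the first facet along its normal $\theta=a_1/|a_1|$. The other slacks stay bounded below. Hence $z=R\theta+O(1)$ with $R=|a_1|s_1^{-\kappa}$, while $\det H\le Cs_1^{-1-\kappa}$ and $f\ge cs_1^\gamma$. By Lemma 15,
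$$p\ge cR^{-\alpha}\quad\text{on }B(R\theta,1)\text{ for all large }R.\tag{20}$$

*Step 2: the upper bound.* If $\alpha\ge n+1$, combine (19), Lemma 15 and Lemma 14(1)–(2) with $k=1$.

*Step 3: the lower bounds.* If $\alpha<n$, then (20) contradicts (4), and Lemma 6 gives $L_T=\infty$.

Assume $\alpha\ge n$, so that (4) holds by (19). Let $\sigma\le\bar\sigma$, let $R$ be large, and put $\zeta=\sigma^{-\nu}R^{n-\alpha}$. Integrating (20) over a ball of radius $\min\{\sigma,1\}$ gives
$$N_\sigma(R'\theta)\ge c_0\zeta\qquad(R\le R'\le2R).$$
For $A\le R$, consider the cylinder
$$\mathcal C=\{R'\theta+w:\ R\le R'\le2R,\ w\perp\theta,\ |w|\le A\}.$$
By Fubini's theorem and (19),
$$\int_{\mathcal C}N_\sigma\le CR^n\sigma^{-\nu}\mu(|z|\ge R/2)\le C\zeta R.$$
The volume of $\mathcal C$ is $cA^{d-1}R$, and $d\ge2$. For a fixed large $A$, some $y'=R'\theta+w\in\mathcal C$ therefore has $N_\sigma(y')\le c_0\zeta/2$. Comparing $y'$ with $R'\theta$ in (6) gives
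$$A\operatorname{Lip}(D_\sigma)\ge R\Big(\frac1{1+c_0\zeta/2}-\frac1{1+c_0\zeta}\Big)-C.\tag{21}$$

If $n\le\alpha<n+1$, fix any $\sigma$ and let $R\to\infty$. Then $\zeta$ stays bounded and $\zeta R\to\infty$. By (21) and (5), $L(t)=\infty$ for every $t\in(0,1)$.

If $\alpha\ge n+1$, let $\sigma\to0$ and take $R=\sigma^{-\nu/(\alpha-n)}$, so that $\zeta=1$. Then (21) and (5) give $L(t)\ge c(1-t)^{-1-\nu/(\alpha-n)}$ for $t$ near $1$. ∎

### B.4 Proof of Proposition 12

**Part 1.** The gauge $g$ is Lipschitz and comparable to $|z|$, and $z\cdot\nabla g=g$ almost everywhere. The inverse of $\mathcal R$ is the locally Lipschitz map $x\mapsto x(1-g(x)^\nu)^{-1/\nu}$. Almost everywhere,
$$\nabla\mathcal R=(1+g^\nu)^{-1/\nu}\Big(I-\frac{g^{\nu-1}}{1+g^\nu}\,z\nabla g^\top\Big).$$
Hence $\|\nabla\mathcal R\|\le C/\langle z\rangle$ and $\det\nabla\mathcal R=(1+g^\nu)^{-n/\nu}$. The transformed density $(f\circ\mathcal R)(1+g^\nu)^{-n/\nu}$ satisfies the hypotheses of Proposition 5. The proof of Corollary 9 is unchanged.

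**Part 2.** Use the Gaussian Brenier map of Appendix B.2. Then $p=\rho\phi$, where $\rho$ is Lipschitz and bounded above and below by positive constants. Put $s^2=t^2+(1-t)^2\ge1/2$. An orthogonal change of variables in $(Z_0,Z_1)$ gives
$$v(z,t)=\frac{2t-1}{s^2}z+\frac1s\,\frac{\int w\,\rho\big(tz/s^2+(1-t)w/s\big)\phi(w)\,dw}{\int\rho\big(tz/s^2+(1-t)w/s\big)\phi(w)\,dw}.$$
Both integrals are bounded and Lipschitz in $z$, uniformly in $t$, and the denominator is bounded below. ∎
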